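# Instrumental Variable Identification of Variance Decompositions in Nonlinear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing bounds on the importance of a shock measured by a noisy external instrument require linear propagation. We derive the sharp identified set for variance decompositions in a nonparametric state space model with arbitrary nonlinearities and any number of shocks. Under independent measurement error and a regularity condition that leaves the shock and error distributions unknown, this set is an interval. Our bounds on the scale of the shock lie inside those of Plagborg-Møller and Wolf (2022) and equal theirs for Gaussian data. A slack upper bound is exceptional: if multiples of a non-quadratic function of the shock are added to one variable, the bound exceeds the truth in at most one of the resulting models. Neither invertibility nor recoverability is needed.

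## 1 Introduction

External instruments are a standard tool for measuring what a macroeconomic shock does (Stock and Watson, 2018). Measuring how much it matters is harder, because the answer depends on the unknown noise in the instrument. Plagborg-Møller and Wolf (2022), henceforth PMW, solve this problem for linear moving average models. Their main result, Proposition 1, gives a sharp interval for the scale of the shock, and hence for variance decompositions. The upper bound on shock importance equals the truth only if the observables reveal the shock perfectly at some frequency. The lower bound does so only if the instrument is perfect.

Linearity is essential to these conclusions. With asymmetric responses or occasionally binding constraints, a shock can drive a variable while being uncorrelated with it. The linear upper bound can then fall below the shock's true contribution.

This paper removes linearity. The observables may be any function of a latent state with an arbitrary law of motion. We obtain three results.

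First, all models consistent with the data imply joint laws for the observables and the shock that lie in a single one-parameter family. We characterize both of its endpoints and obtain sharp intervals for the scale and for variance decompositions. The interval for the scale is never wider than PMW's.

Second, the slack that PMW find is exceptional in this larger class. Take any linear Gaussian model in which their upper bound is slack, and add an arbitrarily small sign asymmetry to one response. Our upper bound then equals the truth for every variable and horizon. If the measurement error has no Gaussian component, the identified set is a point.

Third, for Gaussian measurement error we give a confidence bound on the error variance that is valid at every sample size and converges to the sharp bound.

These gains have a cost. Our model nests PMW's Assumptions 1–3 with a single instrument, but they use only second moments, so their bounds also hold for merely uncorrelated errors. We use the whole distribution of the data and need independent errors. Section 5 shows that uncorrelatedness alone can leave no useful upper bound once linearity is dropped.

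**Literature.** Gorodnichenko and Lee (2020) estimate variance decompositions for observed shocks. Forni, Gambetti and Ricco (2023) develop proxy methods and a recoverability test for linear models. Isakin and Ngo (2020) decompose variances in fully specified nonlinear models. Kolesár and Plagborg-Møller (2025) study proxies in nonparametric models, with weighted average impulse responses as the target.

The special role of Gaussian components in measurement error models goes back to Reiersøl (1950). Schennach and Hu (2013) show that nonlinear regressions with additive independent disturbances are identified outside a parametric family. We impose no such structure on the outcome. Our Lemma 1 adapts the factorization argument of Gassiat, Le Corff and Lehéricy (2022), and Assumption 3(a) is modeled on their conditions. Their tail condition excludes Gaussian signals, and with them the ambiguity studied here. Bounding a Gaussian component through positive semidefinite matrices is an idea found in Lindsay (1989). The proof of Proposition 3 is related to Hardy's (1933) uncertainty principle.

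**Outline.** Section 2 sets up the model and Section 3 contains the identification results. Section 4 treats inference, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

## 2 Econometric framework

### 2.1 Model

Time runs over the integers, and a symbol without a time subscript denotes a whole process. We observe a vector $y_t$ and a scalar instrument $z_t$. The shock of interest is the scalar $\varepsilon_t$, and $\eta_t$ collects the other shocks.

**Assumption 1.** *For unknown Borel functions $m$ and $g$,*
$$y_t=m(s_t),\qquad s_t=g(s_{t-1},\varepsilon_t,\eta_t),$$
*where $s_t$ and $\eta_t$ take values in standard Borel spaces. The process $(s,\varepsilon,\eta)$ is strictly stationary, with $E|y_t|^2<\infty$ and $E\varepsilon_t^2=1$. Given its history through $t-1$, $\varepsilon_t$ has mean zero and is independent of $\eta_t$.*

The state may be infinite-dimensional and the shock may be conditionally heteroskedastic. A moving average obtains when $s_t$ is the history of shocks.

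**Assumption 2.** *The processes $\varepsilon$ and $y$ are not independent, and*
$$z_t=\alpha\varepsilon_t+v_t,\qquad \alpha>0,$$
*where $v$ is i.i.d. with mean zero and finite variance, and is independent of $(s,\varepsilon,\eta)$.*

As in PMW's Proposition 1, $z_t$ is the instrument net of any dependence on lagged observables. We write $\tau^2=\operatorname{Var}(z_t)$.

**Assumption 3.** *The researcher maintains one of the following conditions.*

*(a) For some $C<\infty$ and $0<p<3$, $Ee^{r\varepsilon_t}\le Ce^{C|r|^p}$ for all real $r$. Moreover, there is no $\zeta\in\mathbb C$ for which $E(e^{\zeta\varepsilon_t}\mid y)=0$ almost surely.*

*(b) $v_t$ is Gaussian, possibly degenerate.*

Part (b) leaves the shock distribution unrestricted. Part (a) leaves the error distribution unrestricted, and its tail bound allows all sub-Gaussian shocks. Its second clause is a weak completeness condition, which is automatic for a Gaussian shock because then $Ee^{\zeta\varepsilon_t}\ne0$.

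Given the tail bound, the second clause also holds in linear models with independent shocks. There some observable has the form $Y=\theta\varepsilon_t+R$, with $\theta\neq0$ and $R$ independent of $\varepsilon_t$. Hence $Ee^{\zeta\varepsilon_t+\mathrm irY}=Ee^{(\zeta+\mathrm ir\theta)\varepsilon_t}\,Ee^{\mathrm irR}$, which is nonzero for some small $r$. Corollary 1 shows that the clause is generic in nonlinear models too.

### 2.2 Parameters of interest

Let $\mathcal H_t=\sigma(y_r:r\le t)$ and $D_{i,h}=E\operatorname{Var}(y_{i,t+h}\mid\mathcal H_t)$, which we take to be positive. The *forecast variance ratio* of variable $i$ at horizon $h$ is
$$FVR_{i,h}=1-\frac{E\operatorname{Var}(y_{i,t+h}\mid\mathcal H_t,\varepsilon_{t+1},\dots,\varepsilon_{t+h})}{D_{i,h}}.$$
It is the fraction of the optimal forecast's mean squared error that advance knowledge of the shock would remove. In linear Gaussian models it equals PMW's parameter.

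### 2.3 Identification problem

Let $P$ be the law of $(y,z)$, generated by a model that satisfies Assumptions 1–3. A model is *admissible* if it generates $P$ and satisfies these assumptions, with the same part of Assumption 3. The identified set of a parameter consists of its values across admissible models.

Throughout, $u$ denotes a real sequence indexed by dates with finitely many nonzero entries, and $u'z=\sum_tu_tz_t$. Let $z_t^\dagger$ be the linear projection of $z_t$ on a constant and all leads and lags of $y$. PMW's bounds are
$$\alpha_{LB}^2=\sup_{|u|=1}\operatorname{Var}(u'z^\dagger),\qquad \alpha_{UB}^2=\tau^2 .$$
Under their conditions, the first expression is $2\pi$ times the peak of the spectral density of $z^\dagger$.

## 3 Identification results

### 3.1 Static intuition

Suppose for a moment that the data are i.i.d. Given $y_t$, the instrument is the sum of a signal whose law varies with $y_t$ and an error whose law does not. If part of the shock is independent noise unrelated to $y_t$, it can be relabeled as measurement error without changing the data. This lowers $\alpha$ and raises the FVR. Noise can likewise be moved from the error to the shock.

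We will show that transfers of Gaussian noise are the only ambiguity, even in the dynamic model. Two numbers measure how much can be moved.

- The *inert share* $\delta$ is the largest $d\in[0,1]$ such that
$$(y,\varepsilon)\overset d=(y,\varepsilon^\circ+\sqrt d\,w)\tag{1}$$
for some process $\varepsilon^\circ$ and an i.i.d. $N(0,1)$ process $w$ independent of $(y,\varepsilon^\circ)$.
- The *Gaussian error variance* $\gamma$ is the largest $c\ge0$ such that $N(0,c)$ is a convolution factor of the law of $v_t$.

The proof of Proposition 1 shows that both maxima exist.

### 3.2 Dynamic model: shock scale

**Preliminaries.** Let $\varphi$ be the characteristic function of $v_t$. For a Borel set $B$ of paths, write $1_B=1\{y\in B\}$. Define
$$\psi(r)=e^{-\alpha^2r^2/2}\varphi(r),\qquad K(u;B)=e^{\alpha^2|u|^2/2}\,E[1_Be^{\mathrm i\alpha u'\varepsilon}].$$
By Assumption 2,
$$E[1_Be^{\mathrm iu'z}]=K(u;B)\prod_t\psi(u_t).\tag{2}$$

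**Lemma 1.** *The functions $\psi$ and $K$ are the same in all admissible models. Under Assumption 3(b), $\psi(r)=e^{-\tau^2r^2/2}$.*

*Under Assumption 3(a), each ratio $E[1_Be^{\mathrm irz_t}]/Ee^{\mathrm irz_t}$ continues from a neighborhood of $r=0$ to a meromorphic function on $\mathbb C$. List the poles of these functions as $\zeta_1,\zeta_2,\dots$, repeating each according to its highest order across $B$. Then*
$$\psi(r)\,\Pi(r)=Ee^{\mathrm irz_t},\qquad \Pi(\zeta)=\prod_j\Big(1-\frac\zeta{\zeta_j}\Big)\exp\Big(\frac\zeta{\zeta_j}+\frac{\zeta^2}{2\zeta_j^2}\Big).$$

Given $\psi$, equation (2) yields $K$, by analytic continuation if $\psi$ has zeros. Both bounds below are therefore functions of $P$.

**Lower bound on shock importance.** A candidate value $a$ of $\alpha^2$ must leave a proper distribution for the error. This requires $a\le\alpha_+^2$, where
$$\alpha_+^2=\max\{a\ge0:\ r\mapsto e^{ar^2/2}\psi(r)\text{ is a characteristic function}\}.$$

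**Upper bound on shock importance.** The candidate must also leave a proper distribution for the shock, conditional on every observable event. Given $B$ and sequences $u^1,\dots,u^n$, form the Hermitian matrix
$$M_a=\Big[e^{-a|u^j-u^k|^2/2}\,K(u^j-u^k;B)\Big]_{j,k=1}^n,$$
and set
$$\alpha_-^2=\sup_{B,\,n,\,u^1,\dots,u^n}\ \min\{a\ge0:\ M_a\text{ is positive semidefinite}\}.$$
This supremum takes the place of PMW's supremum over frequencies.

**The identified set.** Our main result is that these two requirements are also sufficient.

**Proposition 1.** *Let Assumptions 1–3 hold.*

*(i) The identified set for $\alpha$ is $[\alpha_-,\alpha_+]$, and $\alpha_->0$.*

*(ii) Each $a\in[\alpha_-^2,\alpha_+^2]$ determines the joint law of $y$ and the shock $\varepsilon^a$ in every admissible model with squared scale $a$. For $a\le b$ in this interval,*
$$(y,\sqrt b\,\varepsilon^b)\overset d=(y,\sqrt a\,\varepsilon^a+\sqrt{b-a}\,w),$$
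*where $w$ is i.i.d. $N(0,1)$ and independent of $(y,\varepsilon^a)$.*

*(iii) In terms of the true model, $\alpha_-^2=(1-\delta)\alpha^2$ and $\alpha_+^2=\alpha^2+\gamma$.*

*(iv) $[\alpha_-,\alpha_+]\subseteq[\alpha_{LB},\alpha_{UB}]$, with equality if $P$ is Gaussian.*

By (iii), $\alpha_-/\alpha$ depends on neither the strength of the instrument nor the law of the error. By (iv), dropping linearity costs nothing when the data are Gaussian. The endpoint $\alpha_{LB}$, which PMW's proposition omits, is then attained by a state space model, though not necessarily by a moving average.

If the true shock is independent of the past, so are the shocks constructed in the proof. Imposing that restriction would therefore not narrow the set.

### 3.3 Dynamic model: parameters of interest

By Proposition 1(ii), one number $a$ indexes every feature of the law of $(y,\varepsilon)$. This includes nonlinear responses such as $E(y_{t+h}\mid\varepsilon_t=e)$, and the FVRs of all variables at all horizons. Write $FVR_{i,h}(a)$ for the implied ratio.

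**Proposition 2.** *Under Assumptions 1–3, $FVR_{i,h}(a)$ is continuous and nonincreasing in $a$. The identified set for $FVR_{i,h}$ is*
$$\big[FVR_{i,h}(\alpha_+^2),\ FVR_{i,h}(\alpha_-^2)\big].$$
*If $z_t$ is Gaussian and independent of the past of $(y,z)$, then $\alpha_+=\tau$ and*
$$FVR_{i,h}(a)=\frac1{D_{i,h}}\sum_{k=1}^\infty\Big(\frac{\tau^2}a\Big)^kV_k,\qquad V_k=\sum_{|\nu|=k}E\Big[\big\{E(y_{i,t+h}H_\nu(Z)\mid\mathcal H_t)\big\}^2\Big].\tag{3}$$
*Here $Z=(z_{t+1},\dots,z_{t+h})/\tau$, and $H_\nu$ is the orthonormal Hermite polynomial with multi-index $\nu$ and degree $|\nu|$.*

In a linear Gaussian model only $V_1$ is nonzero, and (3) is PMW's formula. Measurement error attenuates the $k$th-order effect by the $k$th power of the instrument's reliability.

### 3.4 Dynamic model: point identification

If $\gamma=0$, the lower bound equals the true FVR. If $\delta=0$, the upper bound does. If both vanish, the law of $(y,\varepsilon)$ is point-identified.

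**Non-Gaussian errors.** A Gaussian factor forces an everywhere positive density and a characteristic function with Gaussian decay. Thus $\gamma=0$ if the error has an atom, is bounded, or has a Laplace or Student $t$ distribution.

**Nonlinear propagation.** In a linear Gaussian model, $\delta=0$ is PMW's condition that the shock be revealed at some frequency. In general it is far less demanding, because a positive inert share places a rigid restriction on the shape of every response.

**Proposition 3.** *Let $(y,\varepsilon)$ and $(\tilde y,\varepsilon)$ satisfy Assumption 1. Suppose that, for some variable $i$, lag $\ell\geq 0$ and Borel function $Q$,*
$$\tilde y_{i,t}=y_{i,t}+Q(\varepsilon_{t-\ell}).$$
*If both models have a positive inert share, then $Q$ is Lebesgue-almost everywhere a polynomial of degree at most two. The degree is at most one unless the characteristic function of $y_{i,t}$ has bounded support.*

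The baseline $y$ is arbitrary and need not be separable in the shock. Call $Q$ *non-quadratic* if it is not almost everywhere a polynomial of degree at most two. Examples are $\max\{e,0\}$, $e^3$ and $\tanh e$.

**Corollary 1.** *Start from any model satisfying Assumptions 1 and 2. Let $Q$ be non-quadratic with $EQ(\varepsilon_t)^2<\infty$, and let model $\lambda\in\mathbb R$ replace $y_{i,t}$ by $y_{i,t}+\lambda Q(\varepsilon_{t-\ell})$.*

*(i) The inert share is zero for every $\lambda$, with at most one exception.*

*(ii) Suppose $\varepsilon_t$ obeys the tail bound in Assumption 3(a), and $Q$ is bounded and strictly increasing. Then, for all but countably many $\lambda$, model $\lambda$ satisfies Assumptions 1, 2 and 3(a), and its sharp upper bounds equal its true FVRs.*

Genericity here refers to perturbations of the response function, not of the parameters of a given equilibrium model. The next result gives a condition that can be checked in a specific second-order model. It also covers interactions between shocks.

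**Proposition 4.** *Let Assumption 1 hold, and suppose the shocks at all dates form a countable vector $\xi$ of independent $N(0,1)$ variables. Suppose some Borel function of $y$ equals*
$$Y=c+b'\xi+\sum_j\mu_j\{(e_j'\xi)^2-1\},$$
*where $b\in\ell^2$, the $e_j$ are orthonormal, $\mu_j\ne0$ and $\sum_j\mu_j^2<\infty$. Let $\mathcal V$ be the closed span of $b$ and the $e_j$. Then*
$$\delta\le\operatorname{dist}(q,\mathcal V)^2$$
*for every unit vector $q\in\ell^2$ that loads only on the coordinates of $\varepsilon$.*

Thus $\delta=0$ if the latent variables that enter $Y$ span some nonzero distributed lag of the shock. The observables themselves need not span it.

## 4 Inference

PMW base inference on a weaker bound and leave the sharp one open. Under Assumption 3(b), the sharp upper bound on $\operatorname{Var}(v_t)$ is $\sigma_+^2=\tau^2-\alpha_-^2$. We construct a confidence bound for it from $(y_t,z_t)_{t=1}^T$, treating $z_t$ as observed. The approach is one-sided in the spirit of Donoho (1988). Kim and Sen (2026) treat the largest Gaussian component of a univariate distribution.

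A *test* consists of:

- a window length $n$ and a finite union $B$ of rational rectangles;
- finitely many vectors $u^k\in\mathbb Q^n$ and weights $c_k\in\mathbb Q+\mathrm i\mathbb Q$;
- a rational candidate error variance $\kappa\ge0$.

Let $\mathbf y_t$ and $\mathbf z_t$ stack the data at dates $t+1,\dots,t+n$, and define
$$f_t=1\{\mathbf y_t\in B\}\sum_{k,l}c_k\bar c_l\exp\Big(\mathrm i(u^k-u^l)'\mathbf z_t+\frac\kappa2|u^k-u^l|^2\Big).$$
This variable is real and bounded in absolute value by $A=\sum_{k,l}|c_kc_l|e^{\kappa|u^k-u^l|^2/2}$. Let $\bar f$ be its average over $t=0,\dots,T-n$, and let $N=\lfloor(T-n+1)/n\rfloor$.

Enumerate the tests in advance and fix $\beta\in(0,1)$. Test $j\le T$ *rejects* if $N\ge1$ and
$$\bar f<-A\sqrt{\frac2N\log\frac{j(j+1)T(T+1)}\beta}.$$
Let $\hat\sigma_T^2$ be the smallest $\kappa$ among rejecting tests, or $\infty$ if none rejects.

**Proposition 5.** *Under Assumptions 1, 2 and 3(b),*
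$$P(\hat\sigma_T^2\ge\sigma_+^2\text{ for all }T)\ge1-\beta.$$
*If $(y,z)$ is ergodic, then $\hat\sigma_T^2\to\sigma_+^2$ almost surely.*

Coverage needs no condition on mixing, smoothness or instrument strength. Combined with a confidence interval for $\tau^2$, the bound gives one for $[\alpha_-^2,\alpha_+^2]$. It is conservative, and we claim no rate of convergence.

## 5 Analytical illustrations

### 5.1 A quadratic response

Let
$$y_{1,t}=\varepsilon_t+\eta_{1,t},\qquad y_{2,t}=\lambda(\varepsilon_t^2-1)/\sqrt2+\eta_{2,t},\qquad\lambda\ne0,$$
with independent i.i.d. $N(0,1)$ shocks. The shock is not recoverable, but Proposition 4 gives $\delta=0$. Put $\rho^2=\alpha^2/\tau^2$ and $R=\lambda^2/(1+\lambda^2)$. Since $\alpha_{LB}^2=\alpha^2/2$, the bounds under Assumption 3(a) are as follows.

| | Truth | Linear bounds | Sharp set, Gaussian error | Sharp set, Laplace error |
|---|---|---|---|---|
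| $FVR_{1,1}$ | $1/2$ | $[\rho^2/2,\,1]$ | $[\rho^2/2,\,1/2]$ | $\{1/2\}$ |
| $FVR_{2,1}$ | $R$ | $\{0\}$ | $[\rho^4R,\,R]$ | $\{R\}$ |

The linear upper bound is trivial for the first variable and misses the entire effect on the second. At $\lambda=0$ the sharp upper bound for $FVR_{1,1}$ jumps to one. Weak nonlinearities will therefore take long samples to exploit.

### 5.2 The role of the assumptions

Suppose the data are i.i.d. and the error need only be uncorrelated with the shock. Any bounded, standardized, one-to-one Borel recoding of $(y_t,z_t)$ as a real number can then serve as the shock, provided it correlates positively with $z_t$. This shock determines $y_t$, so every FVR equals one.

Without Assumption 3, the identified set need not be an interval. Let $y_t=\varepsilon_t$ be i.i.d., and let $v_t=\pm1$ with equal probability. Any error law must be a convolution factor of the two-point law of $z_t$ given $y$, so it is either the true law or degenerate. Only the true $\alpha^2$ and $\tau^2$ fit the data.

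## 6 Conclusion

With independent measurement error, sharp bounds on variance decompositions do not require linear propagation. The data determine the joint law of the observables and the shock up to a transfer of Gaussian noise between the shock and the error. Generic nonlinearity rules out the transfer in one direction, and an error without a Gaussian component rules it out in the other. Efficient estimation of the bounds remains open.

## Appendix

### A.1 Proof of Lemma 1

Under Assumption 3(b), the formula for $\psi$ follows from $\tau^2=\alpha^2+\operatorname{Var}(v_t)$. Since $\psi$ has no zeros, (2) determines $K$.

Under Assumption 3(a), let $F_B(\zeta)=E[1_Be^{\mathrm i\zeta\alpha\varepsilon_t}]$ and $F(\zeta)=Ee^{\mathrm i\zeta\alpha\varepsilon_t}$. These functions are entire, and $F$ has order less than three. Near zero, the ratio in the lemma equals $F_B/F$. Each of its poles is a zero of $F$ of at least the same order. Conversely, if $\zeta$ is a zero of $F$ of order $k$, Assumption 3(a) provides $B$ with $F_B(\zeta)\ne0$, which gives a pole of order $k$. So the $\zeta_j$ are exactly the zeros of $F$, with multiplicity.

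By Hadamard's factorization theorem, an entire function of order less than three with $F(0)=1$ satisfies $\sum_j|\zeta_j|^{-3}<\infty$ and $F(\zeta)=e^{c_1\zeta+c_2\zeta^2}\Pi(\zeta)$. Now $\Pi(\zeta)=1+O(\zeta^3)$ and $F(\zeta)=1-\alpha^2\zeta^2/2+O(\zeta^3)$. Hence $c_1=0$ and $c_2=-\alpha^2/2$, and
$$Ee^{\mathrm irz_t}=F(r)\varphi(r)=\Pi(r)\psi(r).$$
This determines $\psi$ off a discrete set, and so everywhere by continuity.

On any finite set of dates, $K(\cdot\,;B)$ is entire by Hölder's inequality. Equation (2) determines it on a real neighborhood of zero, and hence everywhere. ∎

### A.2 Proof of Proposition 1

In the true model write $a_0=\alpha^2$ and $x=\alpha\varepsilon$. For $a\ge0$ put
$$\varphi_a(r)=e^{ar^2/2}\psi(r)=e^{(a-a_0)r^2/2}\varphi(r),\qquad K_a(u;B)=e^{-a|u|^2/2}K(u;B).$$

**Necessity.** Take an admissible model with squared scale $a$ and shock $\varepsilon^a$. By Lemma 1, its error has characteristic function $\varphi_a$, and
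$$K_a(u;B)=E[1_Be^{\mathrm i\sqrt a\,u'\varepsilon^a}].\tag{4}$$
Thus every $M_a$ is positive semidefinite. Equation (4) determines the law of $(y,\varepsilon^a)$, and the identity $K_b=e^{-(b-a)|u|^2/2}K_a$ gives the relation in (ii).

The set of $a\geq0$ for which $\varphi_a$ is a characteristic function is closed, by Lévy's continuity theorem. It is preserved by lowering $a$, which multiplies $\varphi_a$ by a Gaussian characteristic function. It is bounded by $\tau^2$, because $\varphi_a(r)=1-(\tau^2-a)r^2/2+o(r^2)$. It therefore equals $[0,\alpha_+^2]$.

For fixed $B,u^1,\dots,u^n$, the set of $a\geq0$ for which $M_a$ is positive semidefinite is closed and contains $a_0$. It is preserved by raising $a$, since entrywise products of positive semidefinite matrices are positive semidefinite. So all the matrices are positive semidefinite if and only if $a\ge\alpha_-^2$.

**Construction of the shock.** Fix $a\in[\alpha_-^2,\alpha_+^2]$. Using a regular conditional distribution, define
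$$\chi(u;y)=e^{(a_0-a)|u|^2/2}E(e^{\mathrm iu'x}\mid y).$$
Its integral over $B$ is $K_a(u;B)$. The real variable $\sum_{j,k}c_j\bar c_k\chi(u^j-u^k;y)$ thus has a nonnegative integral over every $B$, and is nonnegative almost surely. Outside one null set this holds for all rational $u^j$ and complex rational $c_j$, and then for all choices by continuity.

For such $y$, $\chi(\cdot\,;y)$ is continuous and positive definite on every finite set of dates, with $\chi(0;y)=1$. By the theorems of Bochner and Kolmogorov, it is the characteristic function of a law on $\mathbb R^{\mathbb Z}$. This law is measurable in $y$ by the monotone class theorem. Draw $x^a$ from it given $y$. For every bounded Borel $f$,
$$E[f(y)e^{\mathrm iu'x^a}]=e^{(a_0-a)|u|^2/2}E[f(y)e^{\mathrm iu'x}].\tag{5}$$

Draw an independent i.i.d. process $v^a$ with characteristic function $\varphi_a$. By (5), $(y,x^a)$ is stationary and $(y,x^a+v^a)$ has law $P$. The characteristic functions of $x_t^a$ and $v_t^a$ are twice differentiable, and they give means zero and variances $a$ and $\tau^2-a$.

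Equation (5) also shows that $x^a$ is independent of $y$ only if $x$ is, which Assumption 2 excludes. In particular $a\neq0$, so $\alpha_->0$. Set $\varepsilon^a=x^a/\sqrt a$.

**Timing.** In (5), let $f$ depend on dates before $t$, and let $u$ vanish after $t$. Differentiate in $u_t$ at $u_t=0$. For $u$ supported before $t$, this gives
$$E[x_t^af(y)e^{\mathrm iu'x^a}]=e^{(a_0-a)|u|^2/2}E[x_tf(y)e^{\mathrm iu'x}]=0.$$
By uniqueness of Fourier transforms, $\varepsilon_t^a$ has mean zero given the past of $(y,\varepsilon^a)$. If $x_t$ is independent of the past, the right side of (5) factors, and $\varepsilon_t^a$ is independent of the past too.

**State space form.** Let $S_t=((y_t,\varepsilon_t^a),(y_{t-1},\varepsilon_{t-1}^a),\dots)$. Every probability kernel into a Borel space can be realized as a measurable function of its argument and a uniform variable $U$ (Kallenberg, 2002, Lemma 3.22). Choose $G$ so that $G(s,e,U)$ has the law of $y_t$ given $(S_{t-1},\varepsilon_t^a)=(s,e)$. Let $g(s,e,\eta)$ prepend $(G(s,e,\eta),e)$ to $s$, and let $m$ read off the first $y$ entry.

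Consider the Markov chain that draws $\varepsilon_t$ from the law of $\varepsilon_t^a$ given $S_{t-1}=s_{t-1}$, draws an independent uniform $\eta_t$, and sets $s_t=g(s_{t-1},\varepsilon_t,\eta_t)$. The law of $S_t$ is invariant, so the chain has a two-sided stationary version. In that version $s_t$ records the history of observables and shocks, which therefore has the law of $(y,\varepsilon^a)$. Adding independent errors $v^a$ gives a model that satisfies Assumptions 1 and 2 and generates $P$.

**Assumption 3.** Under (b), $\varphi_a$ is Gaussian. Under (a), equation (5) shows that one of $x_t$ and $x_t^a$ is distributed, jointly with $y$, as the other plus independent $N(0,|a-a_0|)$ noise. By Tonelli's theorem $x_t^a$ has all exponential moments, and then
$$E[1_Be^{\zeta x_t^a}]=e^{(a-a_0)\zeta^2/2}E[1_Be^{\zeta x_t}],\qquad\zeta\in\mathbb C.$$
Both clauses of (a) carry over, with $p$ replaced by $\max\{p,2\}$. This completes (i) and (ii).

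**Part (iii).** If (1) holds, then $K_{(1-d)a_0}(u;B)=E[1_Be^{\mathrm i\alpha u'\varepsilon^\circ}]$ is positive definite, so $(1-d)a_0\ge\alpha_-^2$. Part (ii) with $a=\alpha_-^2$ and $b=a_0$ gives a representation that attains equality. Similarly, $N(0,c)$ is a factor of the error law exactly when $\varphi_{a_0+c}$ is a characteristic function.

**Part (iv).** We have shown that $\alpha_+\le\tau$. In any admissible model, $u'z^\dagger$ is the linear projection of $\sqrt a\,u'\varepsilon^a$, which has variance $a|u|^2$. Hence $\alpha_-\ge\alpha_{LB}$.

If $z_t$ is Gaussian, so are its independent summands, by Cramér's decomposition theorem. Then $\psi(r)=e^{-\tau^2r^2/2}$ and $\alpha_+=\tau$. If $P$ is Gaussian, (2) gives
$$K_a(u;B)=E[1_Be^{\mathrm iu'z^\dagger}]\exp\Big(-\tfrac12\big\{a|u|^2-\operatorname{Var}(u'z^\dagger)\big\}\Big).$$
At $a=\alpha_{LB}^2$ the quadratic form in braces is nonnegative, so both factors are positive definite functions of $u$. Hence $\alpha_-\le\alpha_{LB}$. ∎

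### A.3 Proof of Proposition 2

Let $Y=y_{i,t+h}$, and let $X$ stack the scaled shocks at dates $t+1,\dots,t+h$ in the model with scale $\alpha_-$. Let $W$ be an independent $h$-dimensional Brownian motion. By Proposition 1(ii),
$$FVR_{i,h}(a)=1-L(a-\alpha_-^2)/D_{i,h},\qquad L(r)=E\operatorname{Var}(Y\mid\mathcal H_t,X+W_r).$$
Later increments of $W$ are uninformative, so we may condition instead on $\mathcal G_r=\sigma(\mathcal H_t,\,X+W_q:q\ge r)$. These fields decrease in $r$, so $L$ is nondecreasing. They increase to $\mathcal G_0$ as $r\downarrow0$, so $L$ is continuous at zero by martingale convergence.

For $r>0$, the law of $(y,X+W_r)$ is continuous in $r$ in total variation. If $|Y|\le c$, then $L(r)$ is the smallest mean squared error among predictors bounded by $c$, so it is continuous. For general $Y$, truncation changes $\sqrt{L(r)}$ by at most the $L^2$ truncation error, uniformly in $r$. Thus $L$ is continuous, and the identified set follows from Proposition 1(i).

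Under the additional condition, $\psi(r)=e^{-\tau^2r^2/2}$ as in A.2. By (2) and (4), the vector $\mathbf e=(\varepsilon^a_{t+1},\dots,\varepsilon^a_{t+h})$ is standard normal and independent of $\mathcal H_t$. Hence
$$E(Y\mid\mathcal H_t,\mathbf e)=\sum_\nu c_\nu H_\nu(\mathbf e),\qquad c_\nu=E(YH_\nu(\mathbf e)\mid\mathcal H_t),$$
and $D_{i,h}FVR_{i,h}(a)=\sum_{\nu\ne0}Ec_\nu^2$. The error is Gaussian, so the Hermite generating function gives $E(H_\nu(Z)\mid y,\varepsilon^a)=(\sqrt a/\tau)^{|\nu|}H_\nu(\mathbf e)$. Substituting this into $c_\nu$ yields (3). ∎

### A.4 Proof of Proposition 3

Write $X=\varepsilon_{t-\ell}$, $Y=y_{i,t}$ and $\tilde Y=Y+Q(X)$. Choose $d>0$ such that (1) holds in both models, and let $n_d$ be the $N(0,d)$ density.

**Two entire functions.** For real $\theta$, (1) shows that the complex measure $E[1\{X\in\cdot\}e^{\mathrm i\theta Y}]$ has density
$$f_\theta(x)=E[e^{\mathrm i\theta Y}n_d(x-\varepsilon^\circ_{t-\ell})].$$
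Define $\tilde f_\theta$ likewise in the second model. Both extend to entire functions, with
$$\max\{|f_\theta(\zeta)|,|\tilde f_\theta(\zeta)|\}\le(2\pi d)^{-1/2}e^{(\operatorname{Im}\zeta)^2/(2d)}.\tag{6}$$
Moreover, $\tilde f_\theta=e^{\mathrm i\theta Q}f_\theta$ almost everywhere on $\mathbb R$. Since $\int f_\theta=Ee^{\mathrm i\theta Y}$, neither function vanishes identically when $\theta$ belongs to $\Theta=\{\theta:Ee^{\mathrm i\theta Y}\ne0\}$. This set contains an interval $[0,\theta_0]$ with $\theta_0>0$.

**$Q$ is entire.** For $0<\theta\le\theta_0$, the meromorphic function $R_\theta=\tilde f_\theta/f_\theta$ equals $e^{\mathrm i\theta Q}$ almost everywhere on $\mathbb R$. By the identity theorem, $R_{\theta_0}=(R_{\theta_0/n})^n$ for every $n\geq1$. The order of any zero or pole of $R_{\theta_0}$ is then divisible by every $n$, so there are none.

Hence $R_{\theta_0}=e^{\mathrm i\theta_0J}$ with $J$ entire, and $R_{\theta_0/n}=\omega_ne^{\mathrm i\theta_0J/n}$ for constants $\omega_n$, where $\omega_1=1$. On one set of full measure, $k(x)=\theta_0\{Q(x)-J(x)\}/(2\pi)$ satisfies $e^{2\pi\mathrm ik(x)/n}=\omega_n$ for all $n$. The difference of any two values of $k$ on this set is an integer divisible by every $n$, so $k$ is constant there. We may thus take $Q(\zeta)=\sum_nq_n\zeta^n$ to be entire and real on $\mathbb R$.

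**The degree of $Q$.** Fix a nonzero $\theta\in\Theta$ and let $U=\operatorname{Re}(\mathrm i\theta Q)$. The identity $\tilde f_\theta=e^{\mathrm i\theta Q}f_\theta$ now holds on $\mathbb C$, so (6) gives
$$\log|f_\theta(\zeta)|+\max\{U(\zeta),0\}\le\frac{(\operatorname{Im}\zeta)^2}{2d}+O(1).$$
Let $\langle\cdot\rangle_r$ denote the average over $|\zeta|=r$. By Jensen's formula, $\langle\log|f_\theta|\rangle_r$ is bounded below for $r\ge1$. Therefore $\langle\max\{U,0\}\rangle_r\le r^2/(4d)+O(1)$. Since $\langle U\rangle_r=U(0)=0$, we get $\langle|U|\rangle_r\le r^2/(2d)+O(1)$.

For $n\geq1$, the $n$th Fourier coefficient of $U$ on this circle is $\mathrm i\theta q_nr^n/2$. Hence
$$|\theta q_n|\,r^n\le r^2/d+O(1).$$
Letting $r\to\infty$ gives $q_n=0$ for $n\ge3$, and $|\theta q_2|\le1/d$. If $\Theta$ is unbounded, then $q_2=0$. ∎

### A.5 Proof of Corollary 1

Each model satisfies Assumption 1 once lags of $\varepsilon$ are added to the state. Two distinct values $\lambda,\lambda'$ with positive inert shares would contradict Proposition 3, applied to $(\lambda-\lambda')Q$. This proves (i).

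For (ii), keep the notation $X,Y$. The conditional mean $E(Y\mid X)+\lambda Q(X)$ is constant for at most one $\lambda$, so Assumption 2 fails for at most one $\lambda$.

The second clause of Assumption 3(a) can fail only at the countably many zeros $\zeta$ of $Ee^{\zeta X}$. Fix one, and let
$$\Gamma(\theta,r)=Ee^{\zeta X+\mathrm i\theta Y+\mathrm irQ(X)},$$
which is entire in $r$. Failure at $\zeta$ in model $\lambda$ implies $\Gamma(\theta,\lambda\theta)=0$ for all real $\theta$. If this held for uncountably many $\lambda$, then $\Gamma(\theta,\cdot)$ would vanish identically for each $\theta\ne0$, and by continuity for $\theta=0$. That would give $E(e^{\zeta X}\mid Q(X))=0$, which is impossible because $Q(X)$ determines $X$.

So only countably many $\lambda$ are excluded. Part (i) and Propositions 1 and 2 finish the proof. ∎

### A.6 Proof of Proposition 4

By (1), $|Ee^{\mathrm i\theta(Y+kq'\xi)}|\le e^{-\delta\theta^2k^2/2}$ for all real $\theta,k$. This holds first for finitely supported $q$, and then for all $q$ by $L^2$ approximation.

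Let $p_j=e_j'(b+kq)$, and let $\mathsf P$ project onto the orthogonal complement of the $e_j$. For a standard normal variable $N$,
$$|Ee^{\mathrm i\theta(pN+\mu N^2)}|=(1+4\theta^2\mu^2)^{-1/4}\exp\Big(-\frac{\theta^2p^2}{2(1+4\theta^2\mu^2)}\Big).$$
Multiplying over independent coordinates and taking logarithms gives, for $\theta\neq0$,
$$\delta k^2\le\sum_j\frac{\log(1+4\theta^2\mu_j^2)}{2\theta^2}+\sum_j\frac{p_j^2}{1+4\theta^2\mu_j^2}+|\mathsf P(b+kq)|^2.$$
The summands are bounded by $2\mu_j^2$ and $p_j^2$, so both sums vanish as $\theta\to\infty$. Thus $\delta\le|\mathsf P(q+b/k)|^2$ for all $k\ne0$. The infimum of the right side is $\operatorname{dist}(q,\mathcal V)^2$. ∎

### A.7 Proof of Proposition 5

Suppose test $j$ has $\kappa\le\sigma_+^2$. By Proposition 1, $P$ is generated by a model with $N(0,\kappa)$ errors. Let $x$ be its scaled shock. Given $(y,x)$, the mean of $f_t$ is
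$$1\{\mathbf y_t\in B\}\Big|\sum_kc_ke^{\mathrm i(u^k)'\mathbf x_t}\Big|^2\ge0.$$

Split the dates into residue classes modulo $n$. Each class contains at least $N$ terms, and these are conditionally independent. The average $\bar f$ is a convex combination of the class averages. As in Hoeffding (1963), Jensen's inequality and Hoeffding's lemma give $Ee^{-\theta\bar f}\le e^{\theta^2A^2/(2N)}$ for $\theta>0$. By Markov's inequality, the test rejects with probability at most $\beta/\{j(j+1)T(T+1)\}$.

Summing over $j$ and $T$ proves coverage. By the Borel–Cantelli lemma, almost surely $\hat\sigma_T^2\ge\sigma_+^2$ for all large $T$.

Now take a rational $\kappa\in(\sigma_+^2,\tau^2)$. Some matrix $M_{\tau^2-\kappa}$ has a negative quadratic form. Approximate its event by a finite union of rational rectangles in finitely many coordinates, and its vectors and weights by rational ones. By (2) and stationarity, this gives a test with candidate $\kappa$ and $Ef_t<0$. Its threshold tends to zero, so by the ergodic theorem it almost surely rejects for all large $T$. Letting $\kappa\downarrow\sigma_+^2$ completes the proof. ∎
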